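# A Short Convergence Proof for Stochastic Wasserstein Gradient Flows using Dirac Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the convergence theorem of Lanzetti, Balta, Liao-McPherson, and Dörfler for stochastic projected gradient descent in the Wasserstein space. Linearizing the objective at a Dirac measure shows that, under the hypotheses of the theorem, the optimal solution is itself a Dirac measure. Distances to the optimum are then ordinary $L^2$ norms, and the analysis needs nothing from optimal transport beyond the definitions. The finite-time bound, as originally printed, requires two corrections concerning the first iteration. We make both and show by example that they are needed.

## 1. Introduction

Constant-step stochastic gradient descent on a strongly convex function converges linearly to a neighborhood of the minimizer. Motivated by estimation from streaming data, Lanzetti et al. (2023, Theorem 3.2) extended this guarantee to optimization over probability measures with a support constraint. They also derived bounds on the mean and covariance of the iterates and on Lipschitz observables.

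Their proof, the only one we know of, treats the optimal solution as an arbitrary measure. At each step it chooses an optimal plan to that measure and pushes the plan through the update. Its supporting results call on narrow compactness, generalized geodesics, Kantorovich duality, and Gelbrich's inequality. Later work suggests a second route, which is to lift the problem to a Hilbert space of random variables. This requires knowing that the lifted objective is differentiable (Gangbo and Tudorascu, 2019) and convex (Parker, 2023; see also Cavagnari et al., 2023). Both facts are deeper than the theorem in question.

In this note, we first determine the form of the optimal solution. At a Dirac measure, a Wasserstein gradient is a single vector, so the linearized objective depends only on the mean. The supporting-hyperplane proof of Jensen's inequality therefore applies, and it shows that the optimum is a Dirac measure. There is only one plan to such a measure, and the rest of the proof is Euclidean.

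Several ingredients are known. Functionals that are convex along all couplings do not increase when a measure is collapsed to its mean (Di Marino et al., 2026, Proposition 2.5), and Ushiyama et al. (2026) note that such problems have Dirac solutions. Together with Parker's theorem, this already implies that our optimum is a Dirac measure. The formula for the projection is Proposition 3.1 of Lanzetti et al. (2023); see also Astfalck et al. (2018, Theorem 2). The one-step estimate, which we share with the original proof, is the classical one for projected stochastic gradients (e.g., Lacoste-Julien et al., 2012).

We make two contributions. First, we obtain the Dirac property directly from the definitions, with no lifting or approximation, and use it to give a short, self-contained proof of the whole theorem under its original hypotheses. Second, we correct the finite-time bound and determine exactly when its printed form holds.

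## 2. Background

This section fixes the definitions, which are those of Lanzetti et al. (2023) written in terms of random vectors. All proofs are in Appendix A.

*Notation.* We write $\mathbb N=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{Id}$ for the identity on $\mathbb R^d$. Points are identified with constant maps. The Euclidean projection $P$ onto a nonempty closed convex set $\Theta$ satisfies, for $x\in\mathbb R^d$ and $y\in\Theta$,

$$(x-Px)^\top(y-Px)\le 0, \tag{1}$$

or equivalently

$$\|x-Px\|^2+\|Px-y\|^2\le\|x-y\|^2. \tag{2}$$

*Probability measures.* Let $\mathcal P_2(\mathbb R^d)$ be the set of Borel probability measures with finite second moment. For $\mu$ in this set, $m_\mu$ is the mean, $S_\mu$ is the covariance matrix, and $T_\#\mu$ is the image of $\mu$ under a map $T$. The inner product and norm of $L^2(\mu)$, for scalar or vector functions, are $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$. For a random vector $X$ we put $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.

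*Wasserstein distance.* The distance $W_2(\mu,\nu)$ is the minimum of $\|X-Y\|_2$ over all pairs with $X\sim\mu$ and $Y\sim\nu$. A pair attaining the minimum is called optimal. If one of the measures is a Dirac measure $\delta_z$, only one joint law is possible, so

$$W_2(\mu,\delta_z)^2=\|\mathrm{Id}-z\|_\mu^2=\|m_\mu-z\|^2+\operatorname{tr}S_\mu. \tag{3}$$

*Geodesic convexity.* We call $J:\mathcal P_2(\mathbb R^d)\to\mathbb R$ $\alpha$-geodesically convex if any $\mu,\nu$ admit an optimal pair $(X,Y)$ such that, for $t\in[0,1]$, the law $\nu_t$ of $(1-t)X+tY$ satisfies

$$J(\nu_t)\le(1-t)J(\mu)+tJ(\nu)-\frac\alpha2t(1-t)W_2(\mu,\nu)^2. \tag{4}$$

*Wasserstein gradient.* We call $J$ Wasserstein differentiable if each $\mu\in\mathcal P_2(\mathbb R^d)$ admits a vector field $\nabla J(\mu)\in L^2(\mu)$ such that

$$J(\nu)-J(\mu)=\mathbb E\big[\nabla J(\mu)(X)^\top(Y-X)\big]+o(W_2(\mu,\nu)) \tag{5}$$

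for optimal pairs $X\sim\mu$, $Y\sim\nu$.

## 3. Stochastic Projected Gradient Descent

The problem under study is

$$\inf_{\mu\in\mathcal P_2(\mathbb R^d)}J(\mu)\quad\text{s.t.}\quad\operatorname{supp}(\mu)\subset\Theta. \tag{6}$$

Measures satisfying the constraint are called feasible, and $\Pi[\mu]$ denotes the feasible measure closest to $\mu$ in $W_2$. Starting from any $\mu_0\in\mathcal P_2(\mathbb R^d)$, the algorithm with step size $\tau>0$ is

$$\mu_{k+1}=\Pi\big[(\mathrm{Id}-\tau\xi_k)_\#\mu_k\big]. \tag{7}$$

Given $\xi_0,\dots,\xi_{k-1}$, the gradient estimate $\xi_k$ is a random vector field in $L^2(\mu_k)$. We write $\mathbb E_k$ for the corresponding conditional expectation. The following hypotheses, all taken from the original theorem, are in force throughout.

**Assumption 3.1 (Constraint).** $\Theta$ is a nonempty closed convex subset of $\mathbb R^d$.

**Assumption 3.2 (Objective).** $J:\mathcal P_2(\mathbb R^d)\to\mathbb R$ is Wasserstein differentiable, and it is $\alpha$-geodesically convex for some $\alpha>0$.

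**Assumption 3.3 (Gradient estimates).** For some $\sigma\ge0$ and $C>0$, and all $k\in\mathbb N$,

$$\mathbb E_k[\xi_k]=\nabla J(\mu_k),\qquad \mathbb E_k\|\xi_k\|_{\mu_k}^2\le\sigma^2+C\big(J(\mu_k)-J(\mu^*)\big),$$

where $\mu^*$ is the solution of (6).

### 3.1 Projections onto the Feasible Set

The iteration is well defined because $\Pi$ acts point by point. Existence, uniqueness, and the formula all follow by integrating (2).

**Proposition 3.1 (Projections).** *Every $\mu\in\mathcal P_2(\mathbb R^d)$ has exactly one closest feasible measure, namely $\Pi[\mu]=P_\#\mu$.*

### 3.2 Structure of the Optimal Solution

We need the usual first-order convexity inequality only when one endpoint is a Dirac measure. In that case the geodesic is a dilation, and the inequality can be checked by hand.

**Lemma 3.2 (Gradient inequality).** *If at least one of $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ is a Dirac measure, then*

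$$J(\nu)\ge J(\mu)+\langle\nabla J(\mu),\,m_\nu-\mathrm{Id}\rangle_\mu+\frac\alpha2W_2(\mu,\nu)^2. \tag{8}$$

The key step is to choose $\mu=\delta_{m_\nu}$. The linear term then vanishes, and we are left with

$$J(\nu)\ge J(\delta_{m_\nu})+\frac\alpha2W_2(\nu,\delta_{m_\nu})^2. \tag{9}$$

Thus any measure that is not a Dirac measure is strictly improved by collapsing it to its mean.

**Proposition 3.3 (Dirac optimum).** *Problem (6) has exactly one solution, and it has the form $\mu^*=\delta_{\theta^*}$ with $\theta^*\in\Theta$.*

**Remark 3.1.** The Dirac property is a consequence of the original hypotheses, so using it costs no generality. An objective with a diffuse minimizer, such as the Kullback–Leibler divergence from a Gaussian, necessarily violates Assumption 3.2.

### 3.3 Convergence Analysis

A second use of (8), this time with $\nu=\delta_{\theta^*}$, controls one step of the algorithm and gives the theorem of Lanzetti et al. (2023).

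**Theorem 3.4 (Convergence).** *Let $0<\tau<\min\{1/\alpha,2/C\}$, and set*

$$e_k=\mathbb E\big[W_2(\mu_k,\mu^*)^2\big],\qquad q=1-\tau\alpha,\qquad r=\frac{\tau\sigma^2}{\alpha}.$$

*Then, for every $k\in\mathbb N$,*

$$e_{k+1}\le q^k(e_1-r)+r\le q^{k+1}(e_0-r)+r+q^kb, \tag{10}$$

*where $b=\tau(2-C\tau)\max\{0,J(\mu^*)-J(\mu_0)\}$ vanishes whenever $\mu_0$ is feasible. Moreover, for every $\mu_0\in\mathcal P_2(\mathbb R^d)$:*

*1) The iterates satisfy*

$$\limsup_{k\to\infty}\mathbb E\big[W_2(\mu_k,\mu^*)\big]\le\sqrt r.$$

*2) With the Bures distance $d(S,S')^2=\operatorname{tr}\big(S+S'-2(S^{1/2}S'S^{1/2})^{1/2}\big)$,*

$$\limsup_{k\to\infty}\mathbb E\sqrt{\|m_{\mu_k}-m_{\mu^*}\|^2+d(S_{\mu_k},S_{\mu^*})^2}\le\sqrt r.$$

*3) If $\varphi:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, then*

$$\limsup_{k\to\infty}\mathbb E\,\big|\|\varphi\|_{\mu_k}-\|\varphi\|_{\mu^*}\big|\le L\sqrt r.$$

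**Corollary 3.5 (The case $\sigma=0$).** *If in addition $\sigma=0$, then $W_2(\mu_k,\mu^*)\to0$ in mean square and almost surely.*

Statements 1)–3) are the original ones, with the same constants. The finite-time bound was originally printed as

$$e_{k+1}\le q^k(e_0-r)+r\qquad\text{for all }k\in\mathbb N. \tag{11}$$

At $k=0$ this asserts $e_1\le e_0$, which can fail (Section 4). Conversely, if $e_1\le e_0$, the first inequality in (10) gives (11). Hence **(11) holds if and only if $e_1\le e_0$**, and Theorem 3.4 yields it in every instance in which it is true. This includes every feasible start with $e_0\ge r$.

The table lists the tools of the original proof and what replaces each of them.

| Step | Lanzetti et al. (2023) | This note |
|---|---|---|
| Projection | Narrow compactness, gluing, generalized geodesics, Kantorovich duality | Inequality (2) |
| Existence of $\mu^*$ | General theory of Ambrosio et al. (2005) | Reduction to $\mathbb R^d$ by (9) |
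| Gradient inequality | Cited for general optimal plans | Checked along a dilation |
| Distance after a step | Pushforward of a new optimal plan | Identity (3) |
| Statement 2) | Inequality of Gelbrich (1990) | Identity (3) |
| Statement 3) | Villani (2009, Proposition 7.29) | Triangle inequality in $L^2(\mu_k)$ |

## 4. Examples on the First Iteration

We now show that neither change to (11) can be omitted. This section is not used in the proof of Theorem 3.4.

Both examples take $J(\mu)=\int V\,\mathrm d\mu$, where $V$ is $1$-strongly convex with Lipschitz gradient. Integrating the convexity inequality and the Taylor expansion of $V$ gives Assumption 3.2 with $\alpha=1$ and $\nabla J(\mu)=\nabla V$.

### 4.1 The Exponent

Let $\Theta=\mathbb R$, $V(x)=x^2/2$, and $\xi_k(x)=x+\varepsilon_k$, with independent uniform signs $\varepsilon_k$. Then $\mu^*=\delta_0$, and Assumption 3.3 holds with $\sigma=1$ and $C=2$. For $\mu_0=\delta_0$ and any $\tau\in(0,1)$,

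$$e_1=\tau^2,\qquad e_2=\tau^2\big(1+(1-\tau)^2\big).$$

However, (11) would give $e_1\le0$ and $e_2\le\tau^2$.

### 4.2 Infeasible Initialization

Let $\Theta=\mathbb R\times\{0\}\subset\mathbb R^2$. Let $h(s)$ equal $0$ for $s\le0$, $s^2$ for $0\le s\le\frac12$, and $s-\frac14$ for $s\ge\frac12$. Put

$$V(x)=\tfrac12\|x\|^2+5x_2+h(s),\qquad s=-3x_1-9x_2.$$

On $\Theta$ we have $V\ge0=V(0)$, so $\mu^*=\delta_0$. The gradient is $\nabla V(x)=x+w$, where

$$w=(1-h'(s))\,(0,5)+h'(s)\,(-3,-4).$$

Since $\|w\|\le5$ and $sh'(s)-h(s)\le\frac14$,

$$\|\nabla V(x)\|^2=2V(x)+2\big(sh'(s)-h(s)\big)+\|w\|^2\le2V(x)+26.$$

Exact gradients therefore satisfy Assumption 3.3 with $C=2$ and $\sigma^2=26$.

Take $\tau=1/25$ and $\mu_0=\delta_{(1,-0.4)}$. The gradient at the starting point is $(-2,-4.4)$, so $\mu_1=\delta_{(1.08,0)}$ and

$$e_1=1.1664>e_0=1.16>r=1.04.$$

Thus (11) fails even though $e_0>r$, and (10) would fail without the term $q^kb$.

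## 5. Conclusions

A differentiable, strongly geodesically convex functional attains its minimum under a convex support constraint at a Dirac measure. This follows from one substitution in the gradient inequality, and it reduces the convergence theorem of Lanzetti et al. (2023) to the Euclidean stochastic gradient estimate. It also shows that any extension to diffuse optimal solutions must weaken the hypotheses, for instance by requiring gradients only along the iterates. The original coupling argument is the natural starting point for such an extension.

## References

Ambrosio, L., Gigli, N., and Savaré, G. (2005). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.

Astfalck, L., Sen, D., Patra, S., Cripps, E., and Dunson, D. (2018). Posterior projection for inference in constrained spaces. arXiv:1812.05741, revised version.

Cavagnari, G., Savaré, G., and Sodini, G.E. (2023). A Lagrangian approach to totally dissipative evolutions in Wasserstein spaces. arXiv:2305.05211.

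Di Marino, S., Farinelli, S., and Naldi, E. (2026). On the stability of proximal operators in Wasserstein spaces under different notions of convexity. arXiv:2607.08209.

Gangbo, W. and Tudorascu, A. (2019). On differentiability in the Wasserstein space and well-posedness for Hamilton–Jacobi equations. *Journal de Mathématiques Pures et Appliquées*, 125, 119–174.

Gelbrich, M. (1990). On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Mathematische Nachrichten*, 147(1), 185–203.

Lacoste-Julien, S., Schmidt, M., and Bach, F. (2012). A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

Lanzetti, N., Balta, E.C., Liao-McPherson, D., and Dörfler, F. (2023). Stochastic Wasserstein gradient flows using streaming data with an application in predictive maintenance. arXiv:2301.12461.

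Parker, G. (2023). Some convexity criteria for differentiable functions on the 2-Wasserstein space. arXiv:2306.09120.

Ushiyama, K., Feng, Y., Fujii, K., Fujimoto, Y., and Isobe, N. (2026). Wasserstein accelerated proximal gradient algorithms. arXiv:2611.03524.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

## Appendix A. Proofs

### A.1 Proof of Proposition 3.1

The measure $P_\#\mu$ is supported in $\Theta$, and it has finite second moment by (2). Let $\nu$ be feasible and let $X\sim\mu$, $Y\sim\nu$ be an optimal pair. By (2),

$$W_2(\mu,\nu)^2\ge\|X-PX\|_2^2+\|PX-Y\|_2^2\ge W_2(\mu,P_\#\mu)^2+\|PX-Y\|_2^2.$$

So $P_\#\mu$ is a closest feasible measure. If $\nu$ is equally close, then $Y=PX$ almost surely, and $\nu=P_\#\mu$. ∎

### A.2 Proof of Lemma 3.2

Let $X\sim\mu$ and $Y\sim\nu$, one of which is a constant $z$, and put $D=W_2(\mu,\nu)=\|X-Y\|_2$. Let $\nu_t$ be the law of $X_t=(1-t)X+tY$. Since the joint law of $(X,Y)$ is unique, (4) holds for this curve.

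The pair $(X,X_t)$, for which $\|X-X_t\|_2=tD$, is optimal. This is automatic if $X=z$. If $Y=z$, then every pair $X'\sim\mu$, $Z'\sim\nu_t$ satisfies

$$\|X'-Z'\|_2\ge\|X'-z\|_2-\|Z'-z\|_2=D-(1-t)D=tD.$$

As $X$ and $Y$ are independent, (5) and (4) give

$$t\langle\nabla J(\mu),m_\nu-\mathrm{Id}\rangle_\mu+o(t)=J(\nu_t)-J(\mu)\le t\big(J(\nu)-J(\mu)\big)-\frac\alpha2t(1-t)D^2.$$

Divide by $t$ and let $t\downarrow0$. ∎

### A.3 Proof of Proposition 3.3

Let $\nu$ be feasible. Taking $x=m_\nu$ in (1) and integrating over $y\sim\nu$ gives $\|m_\nu-Pm_\nu\|^2\le0$, so $\delta_{m_\nu}$ is feasible too. By (9), the solutions of (6) are therefore exactly the measures $\delta_z$ for which $z$ minimizes $f(z)=J(\delta_z)$ over $\Theta$.

By (4), $f$ is a finite, strongly convex function on $\mathbb R^d$. It is thus continuous and coercive, and it has exactly one minimizer $\theta^*$ on $\Theta$. ∎

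### A.4 Proof of Theorem 3.4

Put $D_k=W_2(\mu_k,\mu^*)$ and $\Delta_k=J(\mu_k)-J(\mu^*)$. By Proposition 3.3 and (3), $D_k=\|\mathrm{Id}-\theta^*\|_{\mu_k}$. Proposition 3.1 and (2) then give

$$
\begin{aligned}
D_{k+1}^2&=\|P\circ(\mathrm{Id}-\tau\xi_k)-\theta^*\|_{\mu_k}^2\le\|\mathrm{Id}-\tau\xi_k-\theta^*\|_{\mu_k}^2\\
&=D_k^2+2\tau\langle\xi_k,\theta^*-\mathrm{Id}\rangle_{\mu_k}+\tau^2\|\xi_k\|_{\mu_k}^2.
\end{aligned}
$$

Lemma 3.2 with $\nu=\delta_{\theta^*}$ reads $\langle\nabla J(\mu_k),\theta^*-\mathrm{Id}\rangle_{\mu_k}\le-\Delta_k-\frac\alpha2D_k^2$. Using Assumption 3.3 and $\tau^2\sigma^2=(1-q)r$, we obtain

$$\mathbb E_k[D_{k+1}^2]-r\le q(D_k^2-r)-\tau(2-C\tau)\Delta_k.$$

Here $0<q<1$ and $2-C\tau>0$. For $k=0$ this gives $e_1-r\le q(e_0-r)+b$. For $k\ge1$ the iterate $\mu_k$ is feasible, so $\Delta_k\ge0$ and $e_{k+1}-r\le q(e_k-r)$. Induction proves (10).

Statement 1) follows from (10) and $\mathbb E D_k\le\sqrt{e_k}$.

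For statement 2), note that $m_{\mu^*}=\theta^*$, $S_{\mu^*}=0$, and $d(S,0)^2=\operatorname{tr}S$. By (3), the square root in 2) equals $D_k$, so 2) is the same as 1).

For statement 3), note that $\|\varphi\|_{\mu^*}=|\varphi(\theta^*)|$ is the $L^2(\mu_k)$ norm of the constant $\varphi(\theta^*)$. Hence

$$\big|\|\varphi\|_{\mu_k}-\|\varphi\|_{\mu^*}\big|\le\|\varphi-\varphi(\theta^*)\|_{\mu_k}\le LD_k,$$

and 1) applies again. ∎

### A.5 Proof of Corollary 3.5

With $r=0$, (10) gives $\mathbb E\sum_kD_k^2=\sum_ke_k<\infty$. Hence $e_k\to0$, and $D_k\to0$ almost surely. ∎
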